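# Agnostic to Tasks but Not to Their Mixtures: The Oracle Complexity of Mixture-Robust MAML with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-Agnostic MAML [Collins et al., 2020a] finds an initialization that is $\epsilon$-optimal for the worst of $m$ tasks in polynomially many oracle calls, provided the meta-losses are convex. We show that this guarantee cannot be extended to new tasks whose data are a mixture of the data of the $m$ tasks. We consider one gradient step of fixed size on $K$ samples, $m\ge 1/\epsilon$ tasks, unrestricted dimension, and smooth, strongly convex, Hessian-Lipschitz losses whose meta-losses are strongly convex. Over general convex feasible sets, the oracle complexity is $m^{\Theta(\min\{K,\epsilon^{-2/3}\})}$. If the feasible set contains the unconstrained min-max model of joint training, the exponent is instead of order $1+\min\{K,K^{-3}\epsilon^{-2}\}$, up to a factor $\log m$. For polynomially many tasks, this second exponent rises with the number of shots until $K\approx\epsilon^{-1/2}$ and then falls. For $K=1$, the running time is $m^{\Theta(1/\epsilon)}$ under Gap-ETH. In all cases, a number of samples nearly linear in $m$ and polynomial in $1/\epsilon$ suffices.

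## 1 Introduction

A meta-learner prepares a model for tasks that it will see only through a few samples. In Model-Agnostic Meta-Learning (MAML) [Finn et al., 2017], the preparation is the choice of a starting point for a gradient step. Collins et al. [2020a] proposed to choose this point for the worst task. Given data distributions $Q_1,\dots,Q_m$ and a loss $\ell$, the $K$-shot form of their problem is

$$\min_{w\in W}\max_{i\in[m]}\ \mathbb E_{\theta_0,\dots,\theta_K\sim Q_i}\ \ell\Big(w-\frac{\alpha}{K}\sum_{k=1}^K\nabla\ell(w,\theta_k),\ \theta_0\Big).\tag{1}$$

In the convex setting, their algorithm DA-MAML solves (1) at the rate $O(1/\epsilon^2)$, with polynomial dependence on $m$. The solution is protected against any shift in how often each task appears.

A new task may, however, draw *each sample* from a mixture $Q_p=\sum_ip_iQ_i$, as when a new hospital serves patients from several known populations. This is the shift considered by Mohri et al. [2019], whose analysis underlies that of DA-MAML. Three observations motivate studying it.

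1. **Without adaptation, the two shifts coincide.** If $\alpha=0$, the loss is linear in $p$, so a worst mixture is one of the tasks.
2. **With adaptation, they differ.** Take two tasks with losses $w^2/2\pm w$. From the optimal initialization $w=0$, one step lowers the loss on either task to $\alpha^2/2-\alpha$. On their even mixture, it raises the loss to $\alpha^2/(2K)$.
3. **The difference looks harmless.** Let $f_p$ be the expected loss on $Q_p$. To first order in $\alpha$, the adapted loss is $f_p(w)-\alpha\|\nabla f_p(w)\|^2$, which is concave in $p$.

This leads to the following question:

*Can the polynomial guarantee of DA-MAML be extended from the tasks to their mixtures?*

**Contributions.** We show that it cannot, even with strongly convex meta-losses, and we quantify the cost. The results hold for a fixed $\alpha\in(0,1/4]$, small $\epsilon$, $m\ge1/\epsilon$, unrestricted dimension, and the losses of Assumption 1.

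- For general convex $W$, the number of value, gradient and Hessian evaluations required is $m^{\Theta(\min\{K,\epsilon^{-2/3}\})}$ (Theorem 1). The lower bound is unconditional and covers all randomized algorithms.
- If $W$ contains the unconstrained minimizer of $\max_if_i$, the exponent is governed by $\kappa=\min\{K,K^{-3}\epsilon^{-2}\}$ (Theorem 2). The bounds match up to a factor $\log m$ in the exponent, and up to a constant factor when $\kappa\ge\log^3m$. In particular, the complexity is not monotone in $K$.
- For $K=1$, the case analyzed by Collins et al. [2020a], polynomially many oracle calls suffice. The running time is nevertheless $m^{\Theta(1/\epsilon)}$ under Gap-ETH, even for explicit quadratic losses (Theorem 3).

## 2 Related Work

The closest work is Collins et al. [2020a] and its published version [Collins et al., 2020b]. The latter bounds the loss on new tasks in the convex hull of the training tasks. There, a task is a distribution over entire episodes, so the loss is linear in the mixture weights. Our results do not contradict that bound. They show what changes when mixing occurs within an episode. Wang et al. [2023] study tail risk over tasks, and Fallah et al. [2021] control the loss on an unseen task through total variation distances. We know of no earlier complexity bounds for the mixture objective with $\alpha>0$.

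For $\alpha=0$, the problem is group distributionally robust optimization, whose convex oracle complexity is $\Theta(m/\epsilon^2)$ [Soma et al., 2022]. Recent lower bounds for nonconvex-concave problems, such as those of Wu et al. [2026], are polynomial in $1/\epsilon$. Our problem is convex in $w$, and its difficulty comes from the nonconcavity in $p$ that adaptation creates.

We use several known ideas. The convexity criterion in Lemma 1 is due to Finn et al. [2019]. Hiding a bump from an oracle is a classical method [Nemirovski and Yudin, 1983]. The additional work here is to neutralize the concave term $-\alpha\|\nabla f_p\|^2$, which would otherwise outweigh the bump.

Our upper bounds use Maurey's sampling argument [Pisier, 1981], Lindeberg's replacement method, and a matrix version of the strategy sampling of Lipton et al. [2003]. Theorem 3 combines the theorem of Motzkin and Straus [1965], the clause-grouping reduction to clique (see Chalermsook et al. [2017]), and the grid search of Bomze and de Klerk [2002].

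## 3 Problem Formulation

Let $\Delta$ be the simplex in $\mathbb R^m$, and let $W$ be a closed convex subset of the unit ball of $\mathbb R^d$. Write $f_i=\mathbb E_{\theta\sim Q_i}\ell(\cdot,\theta)$. A subscript $p$ denotes a linear combination, so $f_p=\sum_ip_if_i$. For independent $\theta_1,\dots,\theta_K\sim Q_p$, define

$$G(w,p):=\mathbb E\,f_p\Big(w-\frac\alpha K\sum_{k=1}^K\nabla\ell(w,\theta_k)\Big),\qquad \Phi(w):=\max_{p\in\Delta}G(w,p).\tag{2}$$

A point $w\in W$ is *$\epsilon$-optimal* if $\Phi(w)\le\min_W\Phi+\epsilon$. Restricting $p$ to the vertices of $\Delta$ recovers (1).

An algorithm knows $W$, and it may draw and store samples from any task. One *oracle call* returns $\ell(w,\theta)$, $\nabla\ell(w,\theta)$ and $\nabla^2\ell(w,\theta)$ for one stored sample $\theta$ at any $w\in\mathbb R^d$. The *oracle complexity* of a class is the least number of calls that suffices, in every dimension, to return an $\epsilon$-optimal point with probability at least $2/3$ on every instance.

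## 4 Algorithm

All our upper bounds use the following outer loop.

**Algorithm 1.** Choose $w^1\in W$. For $t=1,\dots,T$:

1. Draw $n$ fresh samples from each task. Let $\hat G$ be (2) with each $Q_i$ replaced by its empirical distribution.
2. Find $p^t$ that maximizes $\hat G(w^t,\cdot)$ to accuracy $O(\epsilon)$.
3. Draw $K+1$ fresh samples from $Q_{p^t}$. Let $\hat g^t$ be the gradient at $w^t$ of the adapted loss on this episode.
4. Set $w^{t+1}=\Pi_W(w^t-\hat g^t/\sqrt T)$.

Output $\frac1T\sum_tw^t$.

Step 2 has two implementations.

- **General case.** Cover the possible adapted points by a net, and query a second-order Taylor model at each net point.
- **Inactive constraint.** Cover only the *means* of the adapted points of nearly worst mixtures. Replace the fluctuation around each mean by a shorter sum with the same covariance.

### 4.1 Comparison to DA-MAML

DA-MAML updates $p$ by a gradient step, which suffices because its objective is linear in $p$. Here $G(w,\cdot)$ is a polynomial of degree at most $K+1$, and Step 2 searches it globally. Our lower bounds show that every algorithm must pay for such a search. Except in Theorem 3, we count oracle calls and make no claim about computation.

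## 5 Theoretical Results

All proofs are in the appendices.

**Assumption 1.** Each $\ell(\cdot,\theta)$ satisfies $\mu I\preceq\nabla^2\ell\preceq MI$ and has an $H$-Lipschitz Hessian on $\mathbb R^d$. On the unit ball, $|\ell|\le B$ and $\|\nabla\ell\|\le L$. We fix

$$\alpha\in(0,\tfrac14],\qquad(\mu,M,H,L,B)=(\tfrac12,\ 2,\ \tfrac1{100},\ 4,\ 4).$$

These losses satisfy Assumptions 1 and 2 of Collins et al. [2020a]. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and depend only on $\alpha$. We assume that $\epsilon$ is below such a constant and that $m\ge1/\epsilon$.

**Lemma 1** (adapted from Finn et al. [2019]). *Under Assumption 1, every $G(\cdot,p)$, and hence $\Phi$, is $\frac1{10}$-strongly convex on the unit ball.*

The convex analysis of DA-MAML therefore applies to (1) on every instance in this paper. The next lemma reduces our upper bounds to Step 2.

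**Lemma 2.** *Under Assumption 1, replacing $K$ by $\min\{K,\lceil1/\epsilon\rceil\}$ changes $G$ by $O(\epsilon)$. After this replacement, Algorithm 1 with $T=\lceil\epsilon^{-2}\rceil$ and $n=\lceil C\epsilon^{-5}\log m\rceil$ returns an $O(\epsilon)$-optimal point with probability at least $9/10$.*

Thus $m\log m\cdot\mathrm{poly}(1/\epsilon)$ samples always suffice. We write $N=mn$, so that $N\le m^C$.

### 5.1 General feasible sets

**Theorem 1.** *Under Assumption 1, for small $\epsilon$, $m\ge1/\epsilon$ and every $K\ge1$, the oracle complexity $\mathcal N$ of minimizing $\Phi$ satisfies*

$$m^{c\min\{K,\epsilon^{-2/3}\}}\le\mathcal N\le m^{C\min\{K,\epsilon^{-2/3}\}}.$$

The lower bound starts from quadratic tasks in which a cross term cancels the concavity in $p$ exactly. All mixtures then have the same adapted loss, although they lead to different adapted points. Uniform mixtures of $r$ tasks reach $m^{\Omega(r)}$ regions at mutual distance of order $r^{-1/2}$. A Lipschitz Hessian allows a bump of height of order $r^{-3/2}$ to be hidden in one of them.

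### 5.2 Inactive constraint

Let $w_0$ minimize $\max_if_i$ over $\mathbb R^d$, with value $V_0$. We call the constraint *inactive* if $w_0\in W$.

**Proposition 1.** *Under Assumption 1, if the constraint is inactive, then*

$$V_0\le\min_W\Phi\le\Phi(w_0)\le V_0+\frac{\alpha^2ML^2}{2K}.$$

*Moreover, if $w\in W$ and $\|w-w_0\|=O(K^{-1/2})$, every maximizer $p$ of $G(w,\cdot)$ has $\|\nabla f_p(w)\|=O(K^{-1/2})$.*

In this case, adaptation cannot improve on joint training in the worst case over mixtures, and $w_0$ is $O(1/K)$-optimal. Higher accuracy requires optimizing the effect of sampling noise in the inner step. The next lemma does this for mixtures with a small mean gradient.

**Lemma 3.** *Suppose Assumption 1 holds and the tasks are empirical distributions on $N$ stored samples in total. Fix $w\in W$ and a constant $C_1$, and suppose that*

$$P=\{p\in\Delta:\|\nabla f_p(w)\|\le C_1K^{-1/2}\}$$

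*is nonempty. Then $G(w,\cdot)$ can be maximized over $P$*

1. *to accuracy $O(K^{-3/2})$ with $N$ calls;*
2. *to accuracy $O(K^{-3/2}r^{-1/2})$ with $N+m^{\lceil r^{2/3}\log m\rceil}N^{2r+1}$ calls, for any integer $1\le r\le K$.*

**Theorem 2.** *Let $\kappa=\min\{K,K^{-3}\epsilon^{-2}\}$. Under Assumption 1, for small $\epsilon$ and $m\ge1/\epsilon$, the oracle complexity $\mathcal N_0$ of instances with an inactive constraint satisfies*

$$\mathcal N_0\le m^{C(1+\kappa+\kappa^{2/3}\log m)}.$$

*Conversely, $\mathcal N_0\ge m^{r/256}$ for every integer $r$ with $1\le r\le\min\{K,cK^{-3}\epsilon^{-2}\}$. The lower bound holds with $W$ the unit ball and $w_0=0$.*

Suppose $m$ is polynomial in $1/\epsilon$ and $K=\lceil\epsilon^{-\beta}\rceil$ for a fixed $\beta>0$. As $\epsilon\to0$, the two theorems give the following exponents of $m$.

| Number of shots | General $W$ | Inactive constraint |
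|---|---|---|
| $0<\beta\le1/2$ | $\Theta(\epsilon^{-\beta})$ | $\Theta(\epsilon^{-\beta})$ |
| $1/2<\beta<2/3$ | $\Theta(\epsilon^{-\beta})$ | $\Theta(\epsilon^{-(2-3\beta)})$ |
| $\beta>2/3$ | $\Theta(\epsilon^{-2/3})$ | $O(1)$ |

We do not know whether the term $\kappa^{2/3}\log m$ is necessary. It matters only when $\kappa<\log^3m$.

### 5.3 Running time

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [Dinur, 2016; Manurangsi and Raghavendra, 2017]. It asserts that, for some $\delta_0,c_0>0$, no algorithm running in time $O(2^{c_0s})$ distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which at most $(1-\delta_0)s$ clauses can be satisfied. The constant $c$ below may also depend on $\delta_0$ and $c_0$.

**Theorem 3.** *Let $K=1$ and let Assumption 1 hold. For $m\ge1/\epsilon$, an $\epsilon$-optimal point can be found with probability at least $2/3$ using $m^{O(1/\epsilon)}\mathrm{poly}(d)$ arithmetic operations, oracle calls and projections. Under Gap-ETH, for every sufficiently small fixed $\epsilon$, no algorithm does so in time $O(m^{c/\epsilon})$. This holds even for explicit quadratic losses with $d=m+1$ and $W$ the unit ball.*

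## A Proof of Lemma 1

Fix an episode. Let $\bar\ell$ be the average of its $K$ training losses, and set $U(w)=w-\alpha\nabla\bar\ell(w)$. On the unit ball, $\|\nabla\ell(U(w),\theta_0)\|\le L+\alpha ML\le2L$.

Along a segment with unit direction $e$, the derivative of $\ell(U(w),\theta_0)$ is

$$\big\langle(I-\alpha\nabla^2\bar\ell(w))e,\ \nabla\ell(U(w),\theta_0)\big\rangle.$$

This is a Lipschitz function. Its derivative is almost everywhere at least $\mu(1-\alpha M)^2-2\alpha LH\ge\frac18-\frac1{50}>\frac1{10}$. Expectations and maxima preserve strong convexity. ∎

## B Proof of Lemma 2

Convexity and smoothness give

$$0\le G(w,p)-f_p(w-\alpha\nabla f_p(w))\le\frac{\alpha^2ML^2}{2K}.\tag{3}$$

This proves the first claim. Now assume $K\le\lceil1/\epsilon\rceil$, and condition on $w=w^t$.

For $I\in[m]^{K+1}$, let $T_I$ be the expected adapted loss when the $k$-th sample comes from $Q_{I_k}$. Let $\hat T_I$ be its empirical version. Then $G(w,p)$ and $\hat G(w,p)$ are the same convex combination of the $T_I$ and the $\hat T_I$, respectively.

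Adapted losses are bounded by a constant. An empirical episode repeats a sample with probability $O(K^2/n)$, so $|\mathbb E\hat T_I-T_I|=O(K^2/n)$. If task $i$ occurs $k_i$ times in $I$, changing one of its samples changes $\hat T_I$ by $O(k_i/n)$. McDiarmid's inequality gives

$$\Pr\big(|\hat T_I-\mathbb E\hat T_I|>\epsilon\big)\le2e^{-cn\epsilon^2/K^2}.$$

The same inequality applies to the error $\|\nabla\hat f_i(w)-\nabla f_i(w)\|$ of the empirical gradient, whose mean is at most $L/\sqrt n$. By a union bound, with probability at least $1-\epsilon$,

$$\sup_p|\hat G(w,p)-G(w,p)|\le2\epsilon,\qquad\max_i\|\nabla\hat f_i(w)-\nabla f_i(w)\|\le K^{-1/2}.\tag{4}$$

Hence $\mathbb E[\Phi(w^t)-G(w^t,p^t)]=O(\epsilon)$.

Let $w^*$ minimize $\Phi$ on $W$. The vector $\hat g^t$ is bounded and is conditionally unbiased for $\nabla_wG(w^t,p^t)$. Telescoping $\|w^t-w^*\|^2$ gives $\sum_t\langle\hat g^t,w^t-w^*\rangle=O(\sqrt T)$. By Lemma 1,

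$$\mathbb E\sum_t\big[G(w^t,p^t)-G(w^*,p^t)\big]=O(\sqrt T).$$

Since $G(w^*,p^t)\le\Phi(w^*)$, the output has expected error $O(\epsilon)$. Markov's inequality completes the proof. ∎

In the upper bounds below, we assume $K\le\lceil1/\epsilon\rceil$ and prove accuracy $O(\epsilon)$. Rescaling $\epsilon$ by a constant gives the stated results.

## C The Hard Instances

Let $d_0=\lfloor m/4\rfloor$. A sample is a pair $(v,\tau)$ with $v\in\{\pm e_1,\dots,\pm e_{d_0}\}$ and $\tau\in\{\pm1\}$. Bars denote averages over the $K$ training samples, and a superscript $+$ denotes a coordinate after the inner step. We use two families, duplicating tasks to reach exactly $m$. In both, $x\in\mathbb R^{d_0}$ and the other coordinates are scalars.

**Family I.** Here $w=(u,x,z)$ and $W=\{\|w\|\le1,\ u\ge0\}$. There is one point-mass task for each $(v,\tau)$. Set

$$q=\tfrac12u^2+u+\tfrac12\|x\|^2+\big(\gamma+\tfrac u4\big)\langle v,x\rangle,\qquad\gamma=\frac{\alpha}{4-2\alpha(1-1/K)}.$$

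**Family II.** Here $w=(x,z)$ and $W$ is the unit ball. Task $(j,\tau)$ draws $v=\pm e_j$ with equal probability. Set

$$q=\tfrac12\|x\|^2+\langle v,x\rangle.$$

Write $(0,z)$ for the point whose coordinates other than $z$ vanish. In both families, *the expected value of $q$ after a step on $q$ from $(0,z)$ does not depend on the mixture.* In Family II, it equals $\alpha^2/(2K)$.

In Family I, we have $u^+=-\alpha$ and $x^+=-\alpha\gamma\bar v$. With $v_p=\mathbb Ev$, we also have $\mathbb E\|\bar v\|^2=1/K+(1-1/K)\|v_p\|^2$. The expected value is therefore a constant plus

$$\alpha\gamma\Big[\frac{\alpha\gamma}2\Big(1-\frac1K\Big)-\gamma+\frac\alpha4\Big]\|v_p\|^2,$$

and the bracket vanishes by the choice of $\gamma$.

Fix an integer $1\le r\le m^{2/3}$. For $S\subset[d_0]$ with $|S|=r$, define

$$\Lambda_S=\big\{y:\ \|y\|\le8,\ \text{and }\sqrt r|y_j|\ge\tfrac14\text{ for at least }r/32\text{ indices }j\in S\big\}.$$

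This set is closed and does not contain $0$. For a hidden set $S$ and a hidden sign $\sigma$, the loss is

$$\ell=q+\tfrac12z^2+\zeta\tau z+\mathbf 1\{\tau=\sigma\}\,A\,\psi_S(x/\rho),\qquad\zeta=\sqrt{A/\alpha}.\tag{5}$$

**Lemma 4.** *Let $0<\rho\le\alpha$ and $C_0,\chi\ge1$. Suppose that, for every $S$:*

1. *$\psi_S:\mathbb R^{d_0}\to[0,1]$ is smooth, even, and zero outside $\Lambda_S$;*
2. *its first two derivatives have operator norm at most $C_0$, and its third has operator norm at most $C_0\chi$;*
3. *for some mixture, the step from $(0,z)$ gives $\mathbb E\psi_S(x^+/\rho)\ge1/32$.*

*Set $A=\rho^3/(100C_0\chi)$. Then (5) satisfies Assumption 1. If $\epsilon<2^{-15}A$ and $m$ is large enough, finding an $\epsilon$-optimal point on all these instances requires more than $m^{r/256}$ calls.*

*Proof.* **Regularity.** The quadratic part of (5) has Hessian eigenvalues in $[3/4,5/4]$. The bump and its first three derivatives are bounded by $1/100$. Also, $\gamma\le1/14$ and $\zeta\le1/40$. Assumption 1 follows.

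**Reduction to the $z$-axis.** The map $(x,v)\mapsto(-x,-v)$ preserves the loss and the set of mixtures. Thus $\Phi$ is even in $x$. By convexity, setting $x=0$ does not increase it.

In Family I, the $u$-derivative of any episode's adapted loss at $(0,z)$ is

$$(1-\alpha)\,\partial_u\ell(w^+)-\tfrac\alpha4\langle\bar v,\nabla_x\ell(w^+)\rangle\ge\tfrac34\cdot\tfrac12-\tfrac1{16}>0.$$

Here we used $\partial_u\ell(w^+)\ge1-\alpha-\alpha\gamma/4\ge\frac12$ and $\|\nabla_x\ell(w^+)\|\le1$. Since $u\ge0$ on $W$, convexity lets us set $u=0$ as well. In both families, therefore, $\Phi(w)\ge\Phi(0,z)$ for all $w\in W$.

**A near-optimal point reveals $\sigma$.** Let

$$t=\mathbb E\tau,\qquad a=(1-\alpha)^2,\qquad\lambda=2\alpha-\alpha^2+\alpha^2/K\in[\alpha,2\alpha].$$

Since $z^+=(1-\alpha)z-\alpha\zeta\bar\tau$, the $z$-terms of (5) contribute to $G$ a constant plus

$$\tfrac12az^2+a\zeta tz-\tfrac12\lambda\zeta^2t^2.\tag{6}$$

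The bump does not affect the inner step at $x=0$. As the test sample is independent of that step, the bump contributes $\frac{1+\sigma t}2A\,\mathbb E\psi_S(x^+/\rho)$.

The last expectation depends only on the law of $v$, which can be chosen independently of $t$. Let $b\in[A/32,A]$ be the maximum of $A\,\mathbb E\psi_S(x^+/\rho)$ over mixtures. Up to an additive constant,

$$\Phi(0,z)=\tfrac12az^2+\max_{|t|\le1}\Big[t\big(a\zeta z+\tfrac{\sigma b}2\big)-\tfrac12\lambda\zeta^2t^2\Big].$$

If $\sigma z\ge0$, the choice $t=\sigma b/(2\lambda\zeta^2)\in[-\frac12,\frac12]$ shows that this is at least $b^2/(8\lambda\zeta^2)$.

At the feasible point $z=-\sigma b/(2\zeta(\lambda+a))$, maximizing over all real $t$ shows that it is at most $b^2/(8(\lambda+a)\zeta^2)$. Since $\lambda+a\ge1$, the difference is at least

$$\frac{b^2}{8\zeta^2}\Big(\frac1{2\alpha}-1\Big)\ge\frac{b^2}{32A}\ge2^{-15}A.$$

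Thus every $\epsilon$-optimal point has $\sigma z<0$.

**The sign stays hidden.** Draw $S$ and $\sigma$ uniformly and independently, and let $k=\lceil r/32\rceil$. A fixed $y$ with $\|y\|\le8$ has at most $1024r$ coordinates with $\sqrt r|y_j|\ge1/4$. For large $m$,

$$\Pr(y\in\Lambda_S)\le\binom rk\Big(\frac{1024r}{d_0}\Big)^k\le\Big(\frac{32e\cdot1024\,r}{d_0}\Big)^k\le m^{-k/4}.$$

Run an algorithm with at most $m^{r/256}\le m^{k/8}$ calls on (5) with the bump deleted. Its queries and output are independent of $(S,\sigma)$, so its output has $\sigma z<0$ with probability at most $1/2$.

Except with probability $m^{-1/8}$, none of its queries has $x/\rho\in\Lambda_S$. In that case, the run on the true instance with the same randomness is identical. The average success probability is therefore at most $1/2+m^{-1/8}<2/3$. ∎

## D Proof of Theorem 1

**Upper bound.** Query the $N$ sample gradients at $w^t$, and let $s=\min\{K,\lceil\epsilon^{-2/3}\rceil\}$. For every average $y$ of $s$ of these gradients, with repetitions allowed, query all $N$ samples at $w^t-\alpha y$. This takes at most $N^{s+1}$ further calls.

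If $s=K$, these calls determine $\hat G(w^t,\cdot)$ exactly. Otherwise, consider any point in the convex hull of the gradients. An average of $s$ independent draws from a distribution representing it has mean squared error at most $L^2/s$. So the point lies within $L/\sqrt s$ of some $y$.

The second-order Taylor models therefore approximate every adapted loss to within $H(\alpha L)^3/(6s^{3/2})=O(\epsilon)$. This implements Step 2, and Lemma 2 gives $m^{O(s)}$ calls in total.

**Lower bound.** For $K<16$, use the lower bound of Theorem 2 with $r=1$, which is proved independently in Appendix G. For $K\ge16$, use Family I with

$$r=\lfloor\min\{K/16,\ c\epsilon^{-2/3}\}\rfloor,\qquad\rho=\alpha\gamma/\sqrt r,\qquad\chi=1.$$

Let $e_S=r^{-1/2}\sum_{j\in S}e_j$. Fix a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Set

$$\psi_S(y)=h(\|y-e_S\|^2)+h(\|y+e_S\|^2).$$

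The two terms have disjoint supports, and their first three derivatives are bounded by an absolute constant.

If $\|y\mp e_S\|\le1/2$, each $j\in S$ with $\sqrt r|y_j|<1/4$ contributes at least $9/(16r)$ to the squared distance. There are at most $4r/9$ such indices, so $y\in\Lambda_S$.

If $v$ is uniform on $\{e_j:j\in S\}$, then $x^+/\rho=-\sqrt r\,\bar v$ and

$$\mathbb E\|\sqrt r\,\bar v-e_S\|^2\le r/K\le1/16.$$

Markov's inequality gives $\mathbb E\psi_S(x^+/\rho)\ge1/2$. Finally, $\gamma\ge\alpha/4$ gives $A=\Omega(r^{-3/2})$, so $\epsilon<2^{-15}A$ when $c$ is small. Lemma 4 applies. ∎

## E Proof of Proposition 1

By optimality of $w_0$, some mixture $p_0$ of the tasks attaining $V_0$ at $w_0$ has $\nabla f_{p_0}(w_0)=0$. Then $f_{p_0}\ge V_0$ everywhere, so $\Phi(w)\ge G(w,p_0)\ge V_0$.

Write $g=\nabla f_p(w)$. By (3) and $\alpha M\le1$,

$$G(w,p)\le f_p(w)-\frac\alpha2\|g\|^2+\frac{\alpha^2ML^2}{2K}.$$

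Taking $w=w_0$ proves the first claim.

Convexity also gives $f_p(w)\le V_0+\|g\|\,\|w-w_0\|$. A maximizing $p$ has $G(w,p)\ge V_0$, so

$$\frac\alpha2\|g\|^2\le\|g\|\,\|w-w_0\|+O(1/K).$$

This proves the second claim. ∎

## F Proof of Lemma 3

**A known surrogate.** The $N$ calls at $w$ reveal $f_i(w)$ and

$$g_i=\nabla f_i(w),\qquad J_i=\nabla^2f_i(w),\qquad\Sigma_i=\mathbb E_{Q_i}\big[\nabla\ell(w,\theta)\nabla\ell(w,\theta)^\top\big].$$

Let $\Gamma_{ij}=\operatorname{tr}(J_i\Sigma_j)\in[0,ML^2]$, and define

$$\Psi(p)=f_p(w)-\alpha\|g_p\|^2+\frac{\alpha^2}2g_p^\top J_pg_p+\frac{\alpha^2}{2K}p^\top\Gamma p.$$

The average $X$ of $K$ sample gradients from $Q_p$ satisfies

$$\mathbb EXX^\top=(1-1/K)g_pg_p^\top+\Sigma_p/K,\qquad\mathbb E\|X-g_p\|^4=O(K^{-2}).$$

For $p\in P$, it follows that $\mathbb E\|X\|^3=O(K^{-3/2})$. Expanding $f_p(w-\alpha X)$ to second order gives

$$|G(w,p)-\Psi(p)|\le C_2K^{-3/2}\qquad(p\in P)$$

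for a constant $C_2$. Maximizing $\Psi$ proves part 1. Moreover, every maximizer of $G(w,\cdot)$ on $P$ lies in the known set

$$Z=\{p\in P:\Psi(p)\ge\max\nolimits_P\Psi-2C_2K^{-3/2}\}.$$

**Covering the mean gradients of $Z$.** Let $D_i$ be the block-diagonal matrix with two blocks: the compression of $J_i$ to $\operatorname{span}(g_1,\dots,g_m)$, and $\operatorname{diag}(\Gamma_{i1},\dots,\Gamma_{im})$. It is symmetric, has size at most $2m$, and has norm $O(1)$.

We use the matrix Hoeffding inequality [Tropp, 2012, Theorem 1.3]. For $s$ independent, centered, symmetric matrices of size $k$ and norm at most $R$, it bounds the probability that their sum has norm at least $y$ by $2k\,e^{-y^2/(8sR^2)}$.

Take $s=\lceil r^{2/3}\log m\rceil$ and sample $s$ indices from $p$. The inequality shows that every $p$ admits a list $(i_1,\dots,i_s)$ with

$$\Big\|D_p-\frac1s\sum_{k}D_{i_k}\Big\|=O(r^{-1/3}).$$

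Assign each $p\in Z$ its first such list. This divides $Z$ into at most $m^s$ classes.

Let $p,p'$ belong to one class, and set $o=(p+p')/2$ and $\delta=(p-p')/2$. Then $\|D_\delta\|=O(r^{-1/3})$. Since $P$ is convex, $o\in P$, and so

$$\begin{aligned}-2C_2K^{-3/2}&\le\frac{\Psi(p)+\Psi(p')}2-\Psi(o)\\&=-\alpha\|g_\delta\|^2+\frac{\alpha^2}2g_\delta^\top J_og_\delta+\alpha^2g_\delta^\top J_\delta g_o+\frac{\alpha^2}{2K}\delta^\top\Gamma\delta.\end{aligned}$$

The first two terms sum to at most $-\frac\alpha2\|g_\delta\|^2$. The third is $O(\|D_\delta\|/K)$, because $g_\delta$ and $g_o$ lie in the span above and have norm $O(K^{-1/2})$. The fourth has the same order, because $|\delta^\top\Gamma\delta|\le\|D_\delta\|\,\|\delta\|_1$.

Since $K^{-1/2}\le r^{-1/3}$, we obtain $\|g_\delta\|^2=O(r^{-1/3}/K)$. Hence

$$\|g_p-g_{p'}\|^3=O(K^{-3/2}r^{-1/2}).\tag{7}$$

**Shortening the noise.** Let $\xi_k,\xi_k'$ be independent sample gradients from $Q_p$ at $w$. Define

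$$Y=\frac1K\sum_{k=1}^K(\xi_k-g_p),\qquad Y'=\frac1{\sqrt{2rK}}\sum_{k=1}^r(\xi_k-\xi_k').$$

Both are centered, and they have the same covariance. The function $F(y)=f_p(w-\alpha g_p-\alpha y)$ has an $O(1)$-Lipschitz Hessian, and $G(w,p)=\mathbb EF(Y)$.

In either sum, replace the summands one at a time by independent centered Gaussians with the same covariance. The Taylor terms of order at most two agree in expectation. Each replacement therefore changes $\mathbb EF$ by at most a constant times the sum of the two third absolute moments.

A centered Gaussian vector $\eta$ has $\mathbb E\|\eta\|^4\le3(\mathbb E\|\eta\|^2)^2$ in every dimension. Thus each replacement costs $O(K^{-3})$ for $Y$ and $O((rK)^{-3/2})$ for $Y'$. The two resulting Gaussian sums have the same law, so

$$|G(w,p)-\mathbb EF(Y')|=O(K^{-2}+K^{-3/2}r^{-1/2})=O(K^{-3/2}r^{-1/2}).\tag{8}$$

**The queries.** The vector $Y'$ takes values in a known set of at most $N^{2r}$ points, and this set does not depend on $p$. For each point $y$ in it and one representative $p'$ of each class, query all $N$ samples at $w-\alpha g_{p'}-\alpha y$.

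By (7), the resulting second-order Taylor models determine $F(y)$ to within $O(K^{-3/2}r^{-1/2})$ for every $p$ in that class. The law of $Y'$ is a known function of $p$. By (8), we therefore know $G(w,\cdot)$ to this accuracy on all of $Z$, which proves part 2. ∎

## G Proof of Theorem 2

**Upper bound.** If $\kappa=K$, apply Theorem 1. Otherwise, first run Algorithm 1 on the objective with no inner step, $\max_if_i$. Step 2 then needs only $N$ calls, and the proof of Lemma 2 is unchanged. By strong convexity and $\epsilon=O(1/K)$, the output $\tilde w$ satisfies $\|\tilde w-w_0\|=O(K^{-1/2})$ with probability at least $9/10$.

By Proposition 1 and Lemma 1, the minimizer of $\Phi$ is also within $O(K^{-1/2})$ of $w_0$. We may therefore run Algorithm 1 on the intersection of $W$ with a ball of radius $CK^{-1/2}$ around $\tilde w$.

At each iterate where (4) holds, Proposition 1 shows that a true worst mixture lies in the set $P$ of Lemma 3 for the empirical tasks, provided $C_1$ is large enough. Maximizing $\hat G$ over $P$ to accuracy $O(\epsilon)$ then gives $G(w^t,p^t)\ge\Phi(w^t)-O(\epsilon)$. This is all that the proof of Lemma 2 requires of Step 2. If $P$ is empty, choose $p^t$ arbitrarily.

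If $\kappa\le1$, then $K^{-3/2}\le\epsilon$, and part 1 of Lemma 3 suffices. If $1<\kappa<K$, use part 2 with $r=\lceil\kappa\rceil$. The total number of calls is $m^{O(1+\kappa+\kappa^{2/3}\log m)}$, and the success probability is at least $4/5$.

**Lower bound.** Use Family II with $\rho=\alpha/\sqrt K$ and $\chi=\sqrt r$. The conditions on $r$ imply $r\le\epsilon^{-1/2}\le m^{2/3}$. Fix smooth functions with values in $[0,1]$ as follows:

- $h$ is even, equals $0$ on $[-\frac14,\frac14]$, and equals $1$ outside $(-\frac12,\frac12)$;
- $h_1$ equals $0$ on $(-\infty,\frac1{32}]$ and $1$ on $[\frac1{16},\infty)$;
- $h_2$ equals $1$ on $(-\infty,32]$ and $0$ on $[64,\infty)$.

Set

$$R_S(y)=\frac1r\sum_{j\in S}h(\sqrt r\,y_j),\qquad\psi_S(y)=h_1(R_S(y))\,h_2(\|y\|^2).$$

Then $\psi_S$ is even and vanishes outside $\Lambda_S$. Since $R_S$ is separable, its first three derivatives have norms $O(1)$, $O(1)$ and $O(\sqrt r)$. The chain and product rules give the same bounds for $\psi_S$.

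Take a mixture in which $j$ is uniform on $S$, and let $y=x^+/\rho=-\sqrt K\,\bar v$. For $j\in S$, the variable $\sqrt r\,y_j$ has second moment $1$ and fourth moment at most $3+r/K\le4$. The Paley–Zygmund inequality gives

$$\Pr\big(\sqrt r|y_j|\ge\tfrac12\big)\ge\tfrac9{64}>\tfrac18.$$

Thus $\mathbb ER_S\ge1/8$. Since $R_S\le1$, it follows that $\Pr(R_S\ge1/16)\ge1/16$. Also, $\mathbb E\|y\|^2=1$, so $\Pr(\|y\|^2>32)\le1/32$. Hence $\mathbb E\psi_S(y)\ge1/32$.

Here $A=\Theta(K^{-3/2}r^{-1/2})$, so $\epsilon<2^{-15}A$ when $c$ is small. Lemma 4 gives the bound.

Finally, $\max_if_i(w)\ge\frac12\|w\|^2$, with equality at $0$. So $w_0=0$ and the constraint is inactive. ∎

## H Proof of Theorem 3

**Upper bound.** For $K=1$, $\hat G(w^t,p)=p^\top\hat Tp$ for a matrix $\hat T$ with bounded entries, computable from $O(N^2)$ calls. If $\hat p$ is the empirical distribution of $k$ draws from $p$, then

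$$\mathbb E\,\hat p^\top\hat T\hat p=\Big(1-\frac1k\Big)p^\top\hat Tp+\frac1k\sum_ip_i\hat T_{ii}.$$

Enumerating the at most $m^k$ such distributions with $k=\lceil1/\epsilon\rceil$ implements Step 2.

**Lower bound.** Let $k=\lfloor\alpha^2\delta_0/(200\epsilon)\rfloor$. Take a formula with $s$ clauses, and split the clauses into $k$ groups whose sizes differ by at most one.

Build a graph $\mathcal G_+$ with one vertex for each satisfying assignment to the variables of each group. Join consistent assignments from different groups. If the graph has no vertices, the formula is unsatisfiable. Otherwise, its clique number $\omega_+$ is $k$ in the satisfiable case, and at most $(1-\delta_0)k+1$ in the other case once $s$ is large.

Let $\mathcal G_-$ be a complete graph on $\omega_-=\lfloor(1-\delta_0/2)k\rfloor$ vertices, and set $\nu_\pm=1-1/\omega_\pm$. For large $k$, we have $\nu_-\ge1/2$ and $|\nu_+-\nu_-|\ge\delta_0/(4k)$. The sign of $\nu_+-\nu_-$ distinguishes the two cases.

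Let $E$ be the adjacency matrix of the disjoint union of the two graphs. Create one task per vertex $i$, with $\tau_i=\pm1$ according to its graph. This task draws a uniform sign $\xi$ and has loss

$$\ell=\tfrac12\|x\|^2+\xi x_i+\tfrac12\sum_jE_{ij}x_j^2+\tfrac12z^2+\zeta\tau_iz,\qquad\zeta=\sqrt\alpha/4.$$

Assumption 1 holds. Since $\Phi$ is convex and even in $x$, we have $\Phi(x,z)\ge\Phi(0,z)$. With $t=\sum_ip_i\tau_i$, equation (6) gives, up to a constant,

$$G((0,z),p)=\tfrac{\alpha^2}2p^\top Ep+\tfrac12az^2+a\zeta tz-\alpha\zeta^2t^2.$$

The Motzkin–Straus theorem states that the maximum over the simplex of the adjacency form of a graph with clique number $\omega$ is $1-1/\omega$. For fixed $t$, therefore,

$$\max p^\top Ep=\Big(\frac{1+t}2\Big)^2\nu_++\Big(\frac{1-t}2\Big)^2\nu_-.$$

The resulting coefficient of $t^2$ in $G$ is at least $\alpha^2/16-\alpha\zeta^2=0$. The maximum over $t$ is thus attained at $t=\pm1$. Up to a constant,

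$$\Phi(0,z)=\tfrac12az^2+|a\zeta z+D|,\qquad D=\alpha^2(\nu_+-\nu_-)/4.$$

If $Dz\ge0$, this is at least $|D|$. At the feasible point $z=-D/(a\zeta)$, it equals $8D^2/(a\alpha)\le\frac89|D|$. Since $|D|/9\ge\alpha^2\delta_0/(144k)>\epsilon$, every $\epsilon$-optimal point has $Dz<0$ and so distinguishes the two cases.

The instance has $m=O(k2^{3s/k})$ tasks and is built in time $2^{O(s/k)}\mathrm{poly}(s)$. An $O(m^{c/\epsilon})$-time algorithm would therefore contradict Gap-ETH when $c$ and $\epsilon$ are small enough. ∎
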